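\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Law}{\textup{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathrm{MMD}}
\newcommand{\HS}{\mathrm{HSIC}}
\newcommand{\ky}{k_{\mathcal{Y}}}
\newcommand{\kc}{\bar{k}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Kernel-based ANOVA decompositions by expanding a product --
An elementary proof for MMD and HSIC sensitivity indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel-based sensitivity indices measure how the inputs of a model act on the distribution of its output. Da Veiga showed that two of them, built on the maximum mean discrepancy (MMD) and on the Hilbert--Schmidt independence criterion (HSIC), split into main effects and interactions. His proofs rely on Mercer's theorem and on orthogonal decompositions of multivariate functions. In this paper, we obtain both theorems, including the nonnegativity of all terms, by expanding a finite product. Each term turns out to be the double integral of a kernel against a signed measure, or an average of such integrals, and is therefore nonnegative. The argument uses no series, density or projection, and no earlier ANOVA theorem. It applies on arbitrary measurable spaces, and for HSIC it requires neither independent inputs nor zero-mean kernels.
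\end{abstract}

\section{Introduction}

Global sensitivity analysis (GSA) seeks to share the variability of a model output among the inputs and their interactions. For the variance and independent inputs, the shares come from the ANOVA decomposition of \citet{hoe48} and are known as Sobol' indices \citep{sob93}. The main result of \citet[Theorems 3 and 4]{dv21} is that two kernel-based indices, defined through the MMD and HSIC, decompose in the same way. Two properties are at stake: the terms add up to the total, and they are nonnegative. Only the first is displayed in these theorems. The second comes out of their proofs, and it is what allows the normalized terms to be read as percentages. We regard both as part of the result.

The original proofs start from a Mercer expansion of the output kernel, taken to be continuous on a compact space. For the MMD, Hoeffding's theorem is then applied to each eigenfunction. For HSIC, each eigenfunction yields an auxiliary function of the inputs, which is decomposed with Theorem 4.1 of \citet{kuo10}, and the norms of its projections are computed and summed. This second proof is written with a joint Lebesgue density for the inputs and the output, which a deterministic model does not have. Going beyond Mercer's theorem is left as a question in \citet{dv21}, and the restriction still matters: to meet it for set-valued outputs, \citet{cha26} assume uniformly bounded perimeters.

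Parts of the result have since been reached by other means. \citet{idr23} observed that the summation property is an instance of M\"obius inversion. We do not improve on that one-line argument, but it applies to every set function and so cannot give the signs. For the MMD, the shortest route to the signs that we know of is to apply a Hilbert-valued Hoeffding decomposition \citep{gam14} to the feature map of the output. The work then lies in that theorem, that is, in constructing vector-valued components and proving them orthogonal. For HSIC, \citet{sar23} interpret the terms through feature maps, and \citet{lar26} use cross-covariance operators to prove monotonicity in the group of inputs, a property weaker than nonnegativity of all terms, without assuming independence. Closest to our treatment of HSIC are \citet{zho26}, who expand product kernels in a density formula for HSIC and then apply M\"obius inversion, and \citet{moh25}, who exploit the product structure to compute Shapley values. The expansion of a product kernel is itself classical \citep{wah95,dur13} and already occurs inside Da Veiga's proof.\\

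In this paper we show that such an expansion can serve as the entire proof. Once the output kernel is centered, HSIC is linear in the input kernel $\prod_l(1+k_l)$, and we multiply out this product. For the MMD we multiply out, over the inputs, the identity $\EE(UV)=\EE U\,\EE V+\mathrm{Cov}(U,V)$. In both cases the signs follow from the fact that makes a squared MMD nonnegative. We never square a sum of components, so there are no cross terms and no orthogonality to establish. Apart from basic integration theory and the Riesz representation theorem, we use only two facts that are already needed to define the indices: a kernel has a reproducing kernel Hilbert space (RKHS), and a product of kernels is a kernel \citep{aro50}.

Section \ref{sec:gsa} fixes the notation and isolates what has to be proved. Section \ref{sec:kernel} states the two decompositions and two by-products. Their proofs are collected in Appendix \ref{sec:proofs}.

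\section{Global sensitivity analysis and set functions}\label{sec:gsa}

Let $D=\{1,\ldots,d\}$. For $l\in D$, the input $X_l$ takes values in a measurable space $\mathcal{X}_l$ and has law $\Law_l$. We write $\bX=(X_l)_{l\in D}$, $\bX_A=(X_l)_{l\in A}$ and $\mathcal{X}=\prod_l\mathcal{X}_l$. The output is $Y=\eta(\bX)$, where $\eta$ is a measurable map into a measurable space $\mathcal{Y}$, and $(\bX',Y')$ is an independent copy of $(\bX,Y)$. The inputs are assumed independent only where this is stated. Empty products equal $1$.

A sensitivity measure assigns a number $v(B)$ to each group $B\subseteq D$, and its ANOVA terms are defined as alternating sums of these numbers. We recognize them with the easy half of M\"obius inversion \citep{rot64}.

\begin{lemma}[Identification of the terms]\label{lem:mobius}
If $v(B)=\sum_{C\subseteq B}w_C$ for all $B\subseteq D$, then for all $A\subseteq D$
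\begin{equation*}
\sum_{B\subseteq A}(-1)^{|A|-|B|}v(B)=w_A.
\end{equation*}
\end{lemma}
\begin{proof}
On the left, $w_A$ has coefficient $1$, and for a proper subset $C$ of $A$ the coefficient of $w_C$ is $\sum_{C\subseteq B\subseteq A}(-1)^{|A|-|B|}=(1-1)^{|A|-|C|}=0$.
\end{proof}

Our task is thus to write $v(B)=\sum_{A\subseteq B}w_A$ with terms $w_A\geq0$ that do not depend on $B$.

\section{Kernel-based sensitivity indices}\label{sec:kernel}

Throughout, a \textit{kernel} is a real, symmetric, positive semidefinite and jointly measurable function of two variables.

\subsection{RKHS embedding of signed measures}

The signs in both theorems come from the usual construction of the kernel mean embedding \citep{smo07,sri10}, which we recall with its proof.

\begin{lemma}[Embedding of a signed measure]\label{lem:pos}
Let $k$ be a kernel with RKHS $\HH$, and let $\nu$ be a finite signed measure with $\int\sqrt{k(z,z)}\,d|\nu|(z)<\infty$. Then there is $\mu_\nu\in\HH$ such that $\langle\mu_\nu,g\rangle=\int g\,d\nu$ for all $g\in\HH$, and
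\begin{equation*}
\iint k\,d\nu\,d\nu=\Vert\mu_\nu\Vert^2\geq0.
\end{equation*}
\end{lemma}
\begin{proof}
Each $g\in\HH$ is measurable, as a pointwise limit of finite combinations of the functions $k(z,\cdot)$, and $|g(z)|\leq\Vert g\Vert\sqrt{k(z,z)}$. So $g\mapsto\int g\,d\nu$ is a bounded linear form, and the Riesz theorem provides $\mu_\nu$. Taking $g=k(z,\cdot)$ gives $\mu_\nu(z)=\int k(z,z')\,d\nu(z')$. Taking $g=\mu_\nu$ then gives the formula.
\end{proof}

We now fix a kernel $\ky$ on the output space.

\begin{assumption}\label{as:y}
$\EE\,\ky(Y,Y)<\infty$.
\end{assumption}

Let $\mu$ be the embedding of the law $\Law_Y$ of $Y$. The \textit{centered} output kernel is
\begin{equation}\label{eq:center}
\kc(y,y')=\langle\ky(y,\cdot)-\mu,\ \ky(y',\cdot)-\mu\rangle
=\ky(y,y')-\mu(y)-\mu(y')+\Vert\mu\Vert^2.
\end{equation}
The first expression shows that $\kc$ is a kernel. Integrating the second one gives
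\begin{align}
\M^2(\Law_Y,\textup{Q})&:=\Vert\mu_{\textup{Q}}-\mu\Vert^2=\iint\kc\,d\textup{Q}\,d\textup{Q},\label{eq:mmd}\\
\M^2_{\textup{tot}}&:=\EE\,\ky(Y,Y)-\EE\,\ky(Y,Y')=\EE\,\kc(Y,Y)<\infty,\label{eq:tot}
\end{align}
where $\textup{Q}$ is any probability measure with $\int\ky(y,y)\,d\textup{Q}(y)<\infty$.

\subsection{ANOVA decompositions by product expansion}

\subsubsection{MMD-based indices}

Let $\kappa(\bx,\bx')=\kc(\eta(\bx),\eta(\bx'))$, which is a kernel on $\mathcal{X}$. For $A\subseteq D$, consider the random signed measure on $\mathcal{X}$
\begin{equation*}
\nu_A=\bigotimes_{l\in A}(\delta_{X_l}-\Law_l)\otimes\bigotimes_{l\notin A}\Law_l,
\end{equation*}
where $\delta_x$ is the Dirac mass at $x$ and the factor with index $l$ acts on $\mathcal{X}_l$. These measures are a familiar notation for Hoeffding projections \citep{pen99}. We need only their definition.

\begin{theorem}[MMD decomposition]\label{th:mmd}
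Suppose that the inputs are independent and that Assumption \ref{as:y} holds. For $A\subseteq D$, set
\begin{equation*}
\M^2_A=\sum_{B\subseteq A}(-1)^{|A|-|B|}\,\EE\,\M^2(\Law_Y,\Law_{Y|\bX_B}).
\end{equation*}
Then
\begin{equation*}
\M^2_{\textup{tot}}=\sum_{A\subseteq D}\M^2_A
\qquad\text{and}\qquad
\M^2_A=\EE\iint\kappa\,d\nu_A\,d\nu_A\geq0.
\end{equation*}
\end{theorem}

See Appendix \ref{sec:pmmd} for the proof. This contains Theorem 3 of \citet{dv21}, whose hypotheses include ours. With $\ky(y,y')=yy'$, the classical decomposition of the variance is obtained as a special case.

\begin{remark}
The signs do depend on independence. If $d=2$ and $X_1=X_2=Y$, every nonempty group determines $Y$, so that $\M^2_{\{1,2\}}=-\M^2_{\textup{tot}}$. The terms still add up to $\M^2_{\textup{tot}}$.
\end{remark}

\subsubsection{HSIC-based indices}

For HSIC we also need kernels on the inputs.

\begin{assumption}\label{as:x}
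Each group $B\subseteq D$ is equipped with the kernel
\begin{equation*}
K_B(\bx,\bx')=\prod_{l\in B}\left(1+k_l(x_l,x_l')\right),
\end{equation*}
where $k_l$ is a kernel on $\mathcal{X}_l$, and $\EE\,K_D(\bX,\bX)<\infty$.
\end{assumption}

Since $\mu(y)=\EE\,\ky(y,Y')$ and $\Vert\mu\Vert^2=\EE\,\ky(Y,Y')$, the usual three-term expression of HSIC \citep{gre05} reads
\begin{equation}\label{eq:hsic}
\HS(\bX_B,Y)=\EE\left[K_B(\bX,\bX')\ky(Y,Y')\right]
-2\,\EE\left[K_B(\bX,\bX')\mu(Y)\right]
+\Vert\mu\Vert^2\,\EE\,K_B(\bX,\bX').
\end{equation}

\begin{theorem}[HSIC decomposition]\label{th:hsic}
Suppose that Assumptions \ref{as:y} and \ref{as:x} hold, the inputs being possibly dependent. For $A\subseteq D$, set
\begin{equation*}
\HS_A=\sum_{B\subseteq A}(-1)^{|A|-|B|}\,\HS(\bX_B,Y).
\end{equation*}
Then
\begin{equation*}
\HS(\bX,Y)=\sum_{A\subseteq D}\HS_A
\qquad\text{and}\qquad
\HS_A=\EE\Big[\kc(Y,Y')\prod_{l\in A}k_l(X_l,X_l')\Big]\geq0.
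\end{equation*}
\end{theorem}

The proof, in Appendix \ref{sec:phsic}, does not even use the relation $Y=\eta(\bX)$. Theorem 4 of \citet{dv21} is the case where, in addition, the inputs are independent, the RKHS of each $k_l$ does not contain the constant $1$, and
\begin{equation}\label{eq:zero}
\int k_l(x,t)\,d\Law_l(t)=0\qquad\text{for all }l\in D\text{ and }x\in\mathcal{X}_l.
\end{equation}

Independence and (\ref{eq:zero}) remain useful for interpretation. They guarantee that HSIC reports an interaction only where the MMD does, as the next result shows (Appendix \ref{sec:pcomp}).

\begin{proposition}[Comparison of the two decompositions]\label{prop:comp}
Suppose that the inputs are independent and that Assumptions \ref{as:y} and \ref{as:x} and condition (\ref{eq:zero}) hold. Then for all $A\subseteq D$
\begin{equation*}
\HS_A\leq\M^2_A\,\prod_{l\in A}\left(\EE\left[k_l(X_l,X_l')^2\right]\right)^{1/2}.
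\end{equation*}
\end{proposition}

\subsection{Shapley effects with dependent inputs}

When $\HS(\bX,Y)>0$, \citet{dv21} defines the HSIC-Shapley effect of $X_l$ as
\begin{equation*}
Sh_l^{\HS}=\frac{1}{d\,\HS(\bX,Y)}\sum_{B\subseteq D\setminus\{l\}}\binom{d-1}{|B|}^{-1}
\left\{\HS(\bX_{B\cup\{l\}},Y)-\HS(\bX_B,Y)\right\}.
\end{equation*}
These effects are intended for dependent inputs, which Theorem \ref{th:hsic} covers.

\begin{corollary}[Monotonicity and bounds]\label{cor:shap}
Under Assumptions \ref{as:y} and \ref{as:x}, $\HS(\bX_B,Y)$ is nondecreasing in $B$. If $\HS(\bX,Y)>0$, then
\begin{equation*}
0\leq\frac{\HS(X_l,Y)}{\HS(\bX,Y)}\leq Sh_l^{\HS}\leq1-\frac{\HS(\bX_{D\setminus\{l\}},Y)}{\HS(\bX,Y)}\leq1.
\end{equation*}
\end{corollary}

Appendix \ref{sec:pshap} contains the short derivation. For centered Gaussian kernels $k_l$, the monotonicity is Theorem 3.7 of \citet{lar26}. The bounds are the analogue of those of \citet{owe14} for the variance with independent inputs.

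\section{Conclusion}

Both kernel-based ANOVA decompositions follow from the expansion of a finite product and the nonnegativity of a squared norm. Mercer's theorem, Hoeffding's theorem and the projection theorem of \citet{kuo10} can all be dispensed with, and with them go the continuity, compactness and density conditions. In particular, the decompositions hold for any bounded measurable kernel on curves, sets or probability distributions. The product form of the input kernel remains essential to our argument for HSIC, and we have not considered estimation.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:mmd}}\label{sec:pmmd}

\begin{proof}
By independence, the conditional law of $\bX$ given $\bX_B$ is $\rho_B=\bigotimes_{l\in B}\delta_{X_l}\otimes\bigotimes_{l\notin B}\Law_l$, and $\Law_{Y|\bX_B}$ is its image under $\eta$. We claim that, as finite signed measures on $\mathcal{X}\times\mathcal{X}$,
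\begin{equation}\label{eq:key}
\EE(\rho_B\otimes\rho_B)=\sum_{A\subseteq B}\EE(\nu_A\otimes\nu_A).
\end{equation}
It suffices to check this on measurable boxes $\prod_lS_l\times\prod_lT_l$. Put $a_l=\Law_l(S_l)\Law_l(T_l)$ and $c_l=\mathrm{Cov}\left(\delta_{X_l}(S_l),\delta_{X_l}(T_l)\right)$. By independence the expectations factorize over $l$, and (\ref{eq:key}) becomes the distributive law
\begin{equation*}
\prod_{l\in B}(a_l+c_l)\prod_{l\notin B}a_l=\sum_{A\subseteq B}\ \prod_{l\in A}c_l\prod_{l\notin A}a_l.
\end{equation*}
Integrating $\kappa$ against (\ref{eq:key}) and using (\ref{eq:mmd}), we obtain
\begin{equation*}
\EE\,\M^2(\Law_Y,\Law_{Y|\bX_B})=\sum_{A\subseteq B}\EE\iint\kappa\,d\nu_A\,d\nu_A.
\end{equation*}
The term indexed by $A$ is nonnegative by Lemma \ref{lem:pos} and equals $\M^2_A$ by Lemma \ref{lem:mobius}. For $B=D$ we have $\Law_{Y|\bX}=\delta_Y$, so the left side is $\EE\,\kc(Y,Y)=\M^2_{\textup{tot}}$.

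It remains to justify the integrations. Since $\nu_A=\sum_{C\subseteq A}(-1)^{|A|-|C|}\rho_C$, every measure in (\ref{eq:key}) is a finite linear combination of probability measures $\EE(\rho_C\otimes\rho_{C'})$, whose two marginals are the law of $\bX$. The bound $2|\kappa(\bx,\bx')|\leq\kappa(\bx,\bx)+\kappa(\bx',\bx')$ and (\ref{eq:tot}) make $\kappa$ integrable for each of them, so Fubini's theorem applies. Likewise, $\kappa(\bx,\bx)$ and $\ky(\eta(\bx),\eta(\bx))$ are almost surely integrable for every $\rho_C$, as Lemma \ref{lem:pos} and (\ref{eq:mmd}) require.
\end{proof}

\subsection{Proof of Theorem \ref{th:hsic}}\label{sec:phsic}

\begin{proof}
By (\ref{eq:center}) and the symmetry between the two copies, the three terms of (\ref{eq:hsic}) combine into one. Multiplying out $K_B$ then gives
\begin{equation*}
\HS(\bX_B,Y)=\EE\left[\kc(Y,Y')K_B(\bX,\bX')\right]
=\sum_{A\subseteq B}\EE\Big[\kc(Y,Y')\prod_{l\in A}k_l(X_l,X_l')\Big].
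\end{equation*}
The term indexed by $A$ is the double integral of a product of kernels against the law of $(\bX,Y)$. It is nonnegative by Lemma \ref{lem:pos} and equals $\HS_A$ by Lemma \ref{lem:mobius}. Taking $B=D$ gives the sum.

For integrability, put $s(\bx,y)=\sqrt{K_D(\bx,\bx)}\,\big(\sqrt{\ky(y,y)}+\Vert\mu\Vert\big)$. Every integrand above and in (\ref{eq:hsic}) is bounded in absolute value by $s(\bx,y)s(\bx',y')$, and $\EE\,s(\bX,Y)<\infty$ by the Cauchy--Schwarz inequality. On the diagonal, this bound also gives the hypothesis of Lemma \ref{lem:pos}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:comp}}\label{sec:pcomp}

\begin{proof}
Let $W=\prod_{l\in A}k_l(X_l,X_l')$. Both $W$ and $\kappa(\bX,\bX')$ are square integrable, because any kernel satisfies $k(z,z')^2\leq k(z,z)k(z',z')$. Define $\nu_A'$ like $\nu_A$, with $\bX'$ in place of $\bX$. Embedding these two measures in the RKHS of $\kappa$, we have almost surely
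\begin{equation*}
G:=\langle\mu_{\nu_A},\mu_{\nu_A'}\rangle=\iint\kappa\,d\nu_A\,d\nu_A'
=\sum_{B,C\subseteq A}(-1)^{|B|+|C|}\,\EE\left[\kappa(\bX,\bX')\mid\bX_B,\bX'_C\right].
\end{equation*}
By independence and (\ref{eq:zero}), $\EE[W\mid\bX_B,\bX'_C]=0$ unless $B=C=A$, in which case it equals $W$. Hence $\EE[WG]=\EE[W\kappa(\bX,\bX')]=\HS_A$ by Theorem \ref{th:hsic}. Moreover,
\begin{equation*}
\EE[W^2]=\prod_{l\in A}\EE\left[k_l(X_l,X_l')^2\right]
\qquad\text{and}\qquad
\EE[G^2]\leq\EE\Vert\mu_{\nu_A}\Vert^2\,\EE\Vert\mu_{\nu_A'}\Vert^2=\left(\M_A^2\right)^2,
\end{equation*}
the last equality by Theorem \ref{th:mmd}. The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:shap}}\label{sec:pshap}

\begin{proof}
Appendix \ref{sec:phsic} shows that $\HS(\bX_B,Y)=\sum_{A\subseteq B}\HS_A$ with nonnegative terms, which gives monotonicity. The rest is the classical computation of \citet{sha53}. The weight $\frac1d\binom{d-1}{|B|}^{-1}$ is the probability that $B$ is the set of predecessors of $l$ in a uniformly random ordering of $D$. The increment from $B$ to $B\cup\{l\}$ contains $\HS_A$ exactly when $l\in A$ and $l$ comes last among the elements of $A$. For $l\in A$ this has probability $1/|A|$, so
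\begin{equation*}
\HS(\bX,Y)\,Sh_l^{\HS}=\sum_{A\ni l}\frac{\HS_A}{|A|}.
\end{equation*}
This sum is at least $\HS_{\{l\}}=\HS(X_l,Y)$ and at most $\sum_{A\ni l}\HS_A=\HS(\bX,Y)-\HS(\bX_{D\setminus\{l\}},Y)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aronszajn(1950)]{aro50}
Aronszajn, N. (1950), Theory of reproducing kernels, \textit{Transactions of the American Mathematical Society} \textbf{68}, 337--404.

\bibitem[Chamanian et~al.(2026)]{cha26}
Chamanian, F., Piazzola, C. and Ullmann, E. (2026), Global sensitivity analysis of spatial sets: finite-element-based estimation and the role of observation windows, arXiv:2609.12178.

\bibitem[Da~Veiga(2021)]{dv21}
Da Veiga, S. (2021), Kernel-based ANOVA decomposition and Shapley effects -- Application to global sensitivity analysis, arXiv:2101.05487.

\bibitem[de~la Pe\~na and Gin\'e(1999)]{pen99}
de la Pe\~na, V. H. and Gin\'e, E. (1999), \textit{Decoupling: From Dependence to Independence}, Springer.

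\bibitem[Durrande et~al.(2013)]{dur13}
Durrande, N., Ginsbourger, D., Roustant, O. and Carraro, L. (2013), ANOVA kernels and RKHS of zero mean functions for model-based sensitivity analysis, \textit{Journal of Multivariate Analysis} \textbf{115}, 57--67.

\bibitem[Gamboa et~al.(2014)]{gam14}
Gamboa, F., Janon, A., Klein, T. and Lagnoux, A. (2014), Sensitivity analysis for multidimensional and functional outputs, \textit{Electronic Journal of Statistics} \textbf{8}, 575--603.

\bibitem[Gretton et~al.(2005)]{gre05}
Gretton, A., Bousquet, O., Smola, A. and Sch\"olkopf, B. (2005), Measuring statistical dependence with Hilbert--Schmidt norms, in \textit{Algorithmic Learning Theory}, Springer, 63--77.

\bibitem[Hoeffding(1948)]{hoe48}
Hoeffding, W. (1948), A class of statistics with asymptotically normal distribution, \textit{Annals of Mathematical Statistics} \textbf{19}, 293--325.

\bibitem[Il~Idrissi et~al.(2023)]{idr23}
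Il Idrissi, M., Bousquet, N., Gamboa, F., Iooss, B. and Loubes, J.-M. (2023), On the coalitional decomposition of parameters of interest, arXiv:2301.02539.

\bibitem[Kuo et~al.(2010)]{kuo10}
Kuo, F. Y., Sloan, I. H., Wasilkowski, G. W. and Wo\'zniakowski, H. (2010), On decompositions of multivariate functions, \textit{Mathematics of Computation} \textbf{79}, 953--966.

\bibitem[Larsen and Alexanderian(2026)]{lar26}
Larsen, T. and Alexanderian, A. (2026), A new kernel-based approach for the global sensitivity analysis of models with correlated inputs, arXiv:2603.00849.

\bibitem[Mohammadi et~al.(2025)]{moh25}
Mohammadi, M., Chau, S. L. and Muandet, K. (2025), Amortized linear-time exact Shapley value for product-kernel methods, arXiv:2505.16516.

\bibitem[Owen(2014)]{owe14}
Owen, A. B. (2014), Sobol' indices and Shapley value, \textit{SIAM/ASA Journal on Uncertainty Quantification} \textbf{2}, 245--251.

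\bibitem[Rota(1964)]{rot64}
Rota, G.-C. (1964), On the foundations of combinatorial theory I. Theory of M\"obius functions, \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete} \textbf{2}, 340--368.

\bibitem[Sarazin et~al.(2023)]{sar23}
Sarazin, G., Marrel, A., Da Veiga, S. and Chabridon, V. (2023), New insights into the feature maps of Sobolev kernels: application in global sensitivity analysis, preprint, HAL cea-04320711.

\bibitem[Shapley(1953)]{sha53}
Shapley, L. S. (1953), A value for $n$-person games, in \textit{Contributions to the Theory of Games II}, Princeton University Press, 307--317.

\bibitem[Smola et~al.(2007)]{smo07}
Smola, A., Gretton, A., Song, L. and Sch\"olkopf, B. (2007), A Hilbert space embedding for distributions, in \textit{Algorithmic Learning Theory}, Springer, 13--31.

\bibitem[Sobol'(1993)]{sob93}
Sobol', I. M. (1993), Sensitivity estimates for nonlinear mathematical models, \textit{Mathematical Modelling and Computational Experiments} \textbf{1}, 407--414.

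\bibitem[Sriperumbudur et~al.(2010)]{sri10}
Sriperumbudur, B. K., Gretton, A., Fukumizu, K., Sch\"olkopf, B. and Lanckriet, G. R. G. (2010), Hilbert space embeddings and metrics on probability measures, \textit{Journal of Machine Learning Research} \textbf{11}, 1517--1561.

\bibitem[Wahba et~al.(1995)]{wah95}
Wahba, G., Wang, Y., Gu, C., Klein, R. and Klein, B. (1995), Smoothing spline ANOVA for exponential families, with application to the Wisconsin Epidemiological Study of Diabetic Retinopathy, \textit{Annals of Statistics} \textbf{23}, 1865--1895.

\bibitem[Zhong et~al.(2026)]{zho26}
Zhong, S., Fu, J. and Wei, P. (2026), Hybrid uncertainty sensitivity analysis based on the HSIC for high-dimensional responses with aleatory--epistemic separation, arXiv:2606.14053.

\end{thebibliography}

\end{document}
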